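\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fn}{\widehat{f}_n}

\begin{document}

\title{Noiseless rates and a pinning threshold for M-type smoothing splines with non-smooth losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothing splines based on non-smooth losses attain the least-squares rates of convergence when the error distribution averages out the corner of the loss. We ask what happens when it does not, as when some responses are exact and the rest are gross errors. We show that the spline then converges as fast as an interpolant of noiseless data, even if most responses are corrupted, and that its dependence on the proportion of exact responses is minimax optimal. Moreover, the smoothing parameter need not tend to zero. Below an explicit threshold the error of the spline with an $m$th derivative penalty is of exact order $n^{-2m}$, whereas above it the spline is inconsistent. In the critical window we obtain the exact rate, typically $n^{-6/5}$ for cubic splines, and a limit law given by an obstacle problem driven by white noise. No moments of the errors are required.
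\end{abstract}

\section{Introduction}

Suppose that responses are recorded at fixed points $t_1,\ldots,t_n\in[0,1]$ according to
\begin{equation}\label{model}
Y_i=f_o(t_i)+\epsilon_i,\qquad (i=1,\ldots,n),
\end{equation}
where the errors are independent and $f_o$ lies in the Sobolev space $\mathcal W^{m,2}=\mathcal W^{m,2}([0,1])$, $m\ge1$. Given a convex loss $\rho$ and $\lambda>0$, an M-type smoothing spline $\fn$ (Huber, 1979; Cox, 1983) is a minimizer over $\mathcal W^{m,2}$ of
\begin{equation}\label{obj}
\frac1n\sum_{i=1}^n\rho\bigl(Y_i-f(t_i)\bigr)+\lambda\int_0^1|f^{(m)}(t)|^2dt .
\end{equation}

Kalogridis (2020) extended the theory of these estimators to losses with corners, such as the least absolute deviations (LAD) loss $|x|$. He obtained the $\mathcal L^2$ rate $n^{-m/(2m+1)}$, and the super-convergence rate $n^{-2m/(4m+1)}$ when $f_o$ has $2m$ derivatives and obeys the natural boundary conditions. Both are least-squares rates, and he concluded that the two kinds of spline differ little in theory. The central assumption, retained in Kalogridis (2026), is that a subgradient $\psi$ of $\rho$ satisfies
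\begin{equation}\label{lin}
\E\{\psi(\epsilon_1+y)\}=\xi y+o(y),\qquad y\to0,
\end{equation}
for some $\xi>0$. Under \eqref{lin} the corner disappears when expectations are taken.

This paper asks what the spline does when the corner survives, that is, when the errors have an atom there. The basic example is impulsive noise: a response is exact with probability $p>0$ and otherwise carries an error from an arbitrary symmetric distribution. We are not told which responses are exact. Consider the cubic LAD spline with a \emph{fixed} $\lambda$, let $f_o$ be smooth and obey the natural boundary conditions, and put
\[
\lambda_c=\frac{p}{2\|f_o^{(4)}\|_\infty}.
\]
For $\lambda<\lambda_c$ the exact responses pin the spline to $f_o$, and its $\mathcal L^2$ error is of order $n^{-4}$. This is the accuracy of cubic spline interpolation without noise, and it holds even for $p=0.01$. For $\lambda>\lambda_c$ the spline is inconsistent. At $\lambda_c$ it detaches from $f_o$ near the point where $|f_o^{(4)}|$ is largest, and its uniform error is typically of order $n^{-6/5}$. We prove these statements for all $m$ and for general convex Lipschitz losses. We also give a finite-sample bound that covers rougher $f_o$, vanishing $p$ and responses that are only nearly exact.

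The closest earlier work comes from inverse problems. Non-smooth data terms fit some observations exactly (Nikolova, 2002), and they recover a sufficiently regular function from \emph{noise-free} data with a non-vanishing penalty (Burger and Osher, 2004; Chan and Esedo\={g}lu, 2005). The formula for $\lambda_c$ is the population version of this exact penalization property. Hohage and Werner (2014) derived fast rates for $\mathcal L^1$ fitting under impulsive noise, but their bounds need the corrupted part of the domain to shrink. For finite-dimensional models, correction of a fixed proportion of gross errors is well understood (Cand\`es and Tao, 2005; Wright and Ma, 2010), and the effective sample size $np^2$ appears in d'Orsi et al.\ (2021). Kane et al.\ (2017) treat polynomials with randomly placed outliers. Their method could be applied piecewise, but it says nothing about \eqref{obj}. In statistics, Knight (1998) studied linear LAD regression without \eqref{lin}, and Steinwart and Christmann (2011) allowed atoms in kernel quantile regression, with rates no faster than $n^{-1}$. We know of no earlier result giving noiseless rates for \eqref{obj} under a fixed proportion of gross errors, or describing its critical behaviour.

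Our proofs do not linearize the estimator. We show instead that if the error is small on an interval, then it is much smaller on the middle half, and we repeat this until the interval contains too few observations. The scheme is borrowed from elliptic regularity theory (Giaquinta, 1983), and the idea of stopping at a random scale from stochastic homogenization (Armstrong and Smart, 2016). All proofs are in the appendix.

\section{Main results: rates of convergence and the pinning threshold}

We write $\|\cdot\|_q$ for the $\mathcal L^q([0,1])$ norm, $|I|$ for Lebesgue measure and $B(t,H)=[0,1]\cap[t-H,t+H]$. The left and right derivatives of $\rho$ are $\psi_-$ and $\psi_+$. Our conditions are the following.

\begin{itemize}
\item[(C1)] The loss $\rho$ is convex and Lipschitz with constant one, and $\rho(x)>\rho(0)=0$ for $x\ne0$.
\item[(C2)] There is a constant $M$ such that $\bigl|\#\{i:t_i\in I\}-n|I|\bigr|\le M$ for every interval $I\subset[0,1]$.
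\item[(C3)] The errors are independent, $\E\psi_-(\epsilon_i)\le0\le\E\psi_+(\epsilon_i)$, and there are $\sigma\ge0$ and $\mu_+,\mu_->0$ such that
\[
\E\psi_-(\epsilon_i-\sigma)\le-\mu_+,\qquad \E\psi_+(\epsilon_i+\sigma)\ge\mu_-,\qquad(i=1,\ldots,n).
\]
\end{itemize}

Under (C1) the loss is coercive, so \eqref{obj} has a minimizer. Our results hold for any measurable choice of it. Condition (C2) restates the quasi-uniformity assumption of Kalogridis (2020). Condition (C3) replaces \eqref{lin}. It says that a fit lying more than $\sigma$ above $f_o$ is pulled down with mean force at least $\mu_+$, and one lying more than $\sigma$ below is pulled up with mean force at least $\mu_-$. We put $\mu=\max(\mu_+,\mu_-)$. The case of main interest is $\sigma=0$, which requires an atom of the errors at a corner of $\rho$.

Example 1 (LAD). If $\rho(x)=|x|$ and the errors are symmetric with $\Pr(|\epsilon_i|\le\sigma)\ge p$, then (C3) holds with $\mu_\pm=p$. Impulsive noise corresponds to $\sigma=0$.

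Example 2 (Quantiles). Let $\rho(x)=x\{\alpha-\mathcal I(x<0)\}$ and let the errors have distribution function $F$ with $F(0-)<\alpha<F(0)$. Then (C3) holds with $\sigma=0$, $\mu_+=F(0)-\alpha$ and $\mu_-=\alpha-F(0-)$.

Example 3 (Regular errors). For identically distributed errors satisfying \eqref{lin}, (C3) holds for every small $\sigma>0$ with $\mu_\pm=\xi\sigma/2$.

Let $\mathcal N$ be the set of $g\in\mathcal W^{2m,\infty}([0,1])$ with $g^{(j)}(0)=g^{(j)}(1)=0$ for $m\le j\le2m-1$. For $g\in\mathcal N$ define
\begin{equation}\label{w}
Lg=2\lambda(-1)^mg^{(2m)},\qquad w_+=\mu_++Lg,\qquad w_-=\mu_--Lg,\qquad w=\min(w_+,w_-).
\end{equation}
Here $Lg$ is the force needed to hold the spline in the shape $g$, and $w$ is the force the data have to spare. We measure the local distance from $f_o$ to $g$ by
\[
\Delta_g(t)=\sup_{0<H\le1}\frac1H\int_{B(t,H)}|f_o^{(m)}-g^{(m)}|^2 .
\]
Our first result is a finite-sample bound.

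\begin{theorem}\label{T1}
Assume (C1)--(C3) and let $t\in[0,1]$, $0<\gamma\le1$ and $1\le x\le n\gamma^2$. With probability at least $1-Ce^{-cx}$, simultaneously for all $\lambda>0$ and $g\in\mathcal N$ such that $w\ge\gamma$ almost everywhere,
\[
\sup_{B(t,\,x/(n\gamma^2))}|\fn-f_o|\le C\left\{\frac{\mu\sigma+\lambda\Delta_g(t)}{\gamma}+\frac\gamma\lambda\Bigl(\frac{x}{n\gamma^2}\Bigr)^{2m}\right\}.
\]
The constants $c,C>0$ depend only on $m$ and $M$.
\end{theorem}

For $\sigma=0$, fixed $\mu_\pm$ and any $f_o\in\mathcal W^{m,2}$, the choice $g=0$ gives
\[
\fn(t)-f_o(t)=O_P\bigl(\lambda+(n^{2m}\lambda)^{-1}\bigr)
\]
at almost every $t$, since $\Delta_0$ is finite almost everywhere by the Hardy--Littlewood maximal theorem. With $\lambda\asymp n^{-m}$ the error is $O_P(n^{-m})$.

For LAD the theorem also covers adversarial errors. Suppose that each exact response is selected independently with probability at most $(1-\mu)/2$, and that the selected responses are then replaced by arbitrary values, chosen with full knowledge of the data. The bound holds with $\sigma=0$ and $\mu_\pm=\mu$; see the remark after \eqref{score}.

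To describe higher smoothness, let $\mathcal F_s(R)$, $m<s\le2m$, consist of the $f\in\mathcal W^{m,2}$ such that $f^{(m)}$, extended by zero, is H\"older of order $s-m$ on $\mathbb R$ with constant $R$. Integer order $j$ means that the derivative of order $j-1$ is Lipschitz. Thus $\mathcal F_s(R)$ is a H\"older class of order $s$ with natural boundary conditions. We let $\mathcal F_m(R)=\{f:\|f^{(m)}\|_\infty\le R\}$, which involves no boundary conditions. In the next two results $\mu$ and $\sigma$ may depend on $n$, and $n_\mu=n\mu^2$.

\begin{cor}\label{C1}
Assume (C1)--(C3) with $\mu_+=\mu_-=\mu$ and $n_\mu\to\infty$. Let $m\le s\le2m$ and $\lambda=c_0\mu h^{2m-s}/R$, where $c_0=c_0(m)>0$ is sufficiently small. Then, uniformly over $f_o\in\mathcal F_s(R)$,
\begin{align*}
\|\fn-f_o\|_q&=O_P\bigl(\sigma+R\,n_\mu^{-s}\bigr),\quad 1\le q<\infty, &&\text{if } h=1/n_\mu,\\
\|\fn-f_o\|_\infty&=O_P\bigl(\sigma+R\,(n_\mu^{-1}\log n_\mu)^{s}\bigr), &&\text{if } h=n_\mu^{-1}\log n_\mu.
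\end{align*}
\end{cor}

If (C3) holds for all small $\sigma$ with $\mu\asymp\sigma^\beta$, optimizing over $\sigma$ gives the rate $n^{-s/(2\beta s+1)}$. For $\beta=1$ and $s=m$ or $s=2m$ we recover the two exponents of Kalogridis (2020). For an atom, $\beta=0$ and the rate is $n^{-s}$. In that case no estimator does better, either in $n$ or in $\mu$.

\begin{theorem}\label{T2}
Let $m\le s\le 2m$, $0<\mu\le1/2$ and let $n_\mu$ be sufficiently large. There is $c=c(m)>0$ such that every estimator $\widetilde f$ satisfies
\[
\sup\Pr\bigl\{\|\widetilde f-f_o\|_1\ge cR\,n_\mu^{-s}\bigr\}\ge c,\qquad
\sup\Pr\bigl\{\|\widetilde f-f_o\|_\infty\ge cR\,(n_\mu^{-1}\log n_\mu)^{s}\bigr\}\ge c,
\]
where the suprema are over $f_o\in\mathcal F_s(R)$ and over independent, symmetric, not necessarily identically distributed errors with $\Pr(\epsilon_i=0)\ge\mu$.
\end{theorem}

When $s=2m$ and $\mu$ is fixed, the parameter $\lambda$ of Corollary~\ref{C1} does not tend to zero. We now determine exactly how large it may be. For this purpose we replace (C3) by

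\begin{itemize}
\item[(C3$'$)] The errors are independent with a fixed common distribution, $\Pr(\epsilon_1\neq0)>0$, and both $\mu_+=-\E\psi_-(\epsilon_1)$ and $\mu_-=\E\psi_+(\epsilon_1)$ are positive.
\end{itemize}
Set $\lambda_c=0$ if $f_o\notin\mathcal N$, and otherwise
\[
\lambda_c=\sup\bigl\{\lambda>0:\ -\mu_+\le2\lambda(-1)^mf_o^{(2m)}\le\mu_-\ \text{almost everywhere}\bigr\}.
\]
We write $X_n\asymp_Pa_n$ if both $X_n/a_n$ and $a_n/X_n$ are $O_P(1)$.

\begin{theorem}\label{T3}
Assume (C1), (C2) and (C3$'$), and fix $f_o\in\mathcal W^{m,2}$ and $\lambda>0$.
\begin{itemize}
\item[(i)] If $\lambda<\lambda_c$, then $\|\fn-f_o\|_q\asymp_Pn^{-2m}$ for $1\le q<\infty$, and $\|\fn-f_o\|_\infty\asymp_P(n^{-1}\log n)^{2m}$.
\item[(ii)] If $\lambda=\lambda_c$, then $\|\fn-f_o\|_\infty=O_P(n^{-1/2})$.
\item[(iii)] If $\lambda>\lambda_c$, then $\Pr(\|\fn-f_o\|_\infty\le y)\to0$ for some $y>0$.
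\end{itemize}
\end{theorem}

The boundary conditions that produce super-convergence under \eqref{lin} are therefore necessary for consistency with a fixed penalty. Below the threshold the fit is accurate enough to locate every corrupted response.

\begin{cor}\label{C2}
In the setting of Theorem~\ref{T3}(i), suppose that $\Pr(0<|\epsilon_1|\le y)=O(y)$ as $y\downarrow0$. Then, with probability tending to one, $\{i:|Y_i-\fn(t_i)|>n^{-3/2}\}=\{i:\epsilon_i\ne0\}$.
\end{cor}

We finally describe the transition itself. Let $w_\pm^c$ and $w^c$ denote the functions \eqref{w} for $g=f_o$ and $\lambda=\lambda_c$. We suppose that the spare force runs out at one interior point. By symmetry it suffices to consider the case where $w_+^c$ vanishes.

\begin{itemize}
\item[(C4)] We have $0<\lambda_c<\infty$, and there are $t_0\in(0,1)$ and $a,a',\kappa>0$ such that $w^c(t)\ge a'|t-t_0|^\kappa$ on $[0,1]$ and $w^c_+(t)/|t-t_0|^\kappa\to a$ as $t\to t_0$.
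\item[(C5)] We have $\tau^2=\operatorname{Var}\psi_-(\epsilon_1)>0$ and $\E\{\psi_-(\epsilon_1)-\psi_-(\epsilon_1-y)\}=O(y)$ as $y\downarrow0$.
\end{itemize}
A non-degenerate extremum of $f_o^{(2m)}$ corresponds to $\kappa=2$. For LAD, (C5) says that $0<\Pr(\epsilon_1>0)<1$ and $\Pr(0<\epsilon_1\le y)=O(y)$.

\begin{theorem}\label{T4}
Assume (C1), (C2), (C3$'$), (C4) and (C5). Let $b\in\mathbb R$ and let $W$ be a two-sided standard Brownian motion. Almost surely there is a unique continuous $U:\mathbb R\to[0,\infty)$, vanishing at infinity, for which the distribution
\begin{equation}\label{obst}
\nu=2\lambda_c(-1)^mU^{(2m)}+a|z|^\kappa-b\mu_+-\tau W'
\end{equation}
is a nonnegative measure concentrated on $\{U=0\}$. If $\ell=n^{-1/(2\kappa+1)}$ and $\lambda=\lambda_c(1+b\ell^\kappa)$, then
\[
U_n(z)=\ell^{-(2m+\kappa)}(\fn-f_o)(t_0+\ell z)
\]
converges in distribution to $U$ for the topology of locally uniform convergence. Furthermore,
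\[
n^{(2m+\kappa)/(2\kappa+1)}\|\fn-f_o\|_\infty\xrightarrow{\ d\ }\max_zU(z),
\]
and the limit is almost surely positive.
\end{theorem}

For $m=\kappa=2$ the spline leaves $f_o$ on one side only, over a distance of order $n^{-1/5}$ and by an amount of order $n^{-6/5}$. This behaviour persists for $|\lambda-\lambda_c|=O(n^{-2/5})$. As $\kappa$ varies, the exponent $(2m+\kappa)/(2\kappa+1)$ takes every value in $(1/2,2m)$, so the exponent in Theorem~\ref{T3}(ii) cannot be improved in general.

For $m=1$ the limit is explicit. By \eqref{obst}, $2\lambda_cU$ is the difference between
\[
X(z)=\frac{a|z|^{\kappa+2}}{(\kappa+1)(\kappa+2)}-\frac{b\mu_+z^2}{2}-\tau\int_0^zW(y)\,dy
\]
and its greatest convex minorant. When $\kappa=2$ and $b=0$, $X$ is the integrated Brownian motion with quartic drift that governs convex regression through a different functional (Groeneboom et al., 2001).

\section{Computation and the choice of the smoothing parameter}

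Non-smooth splines are often computed by rounding off the corner of the loss (Nychka et al., 1995). A fixed amount of rounding destroys the rates above. Indeed, if $\psi$ is Lipschitz, the normal equation $\sum_i\psi(Y_i-\fn(t_i))=0$ gives $\|\fn-f_o\|_\infty\ge c|n^{-1}\sum_i\psi(\epsilon_i)|$ for every $\lambda$. For identically distributed errors with non-constant $\psi(\epsilon_1)$, this is not $o_P(n^{-1/2})$. Corollary~\ref{C1} shows how much rounding is harmless. Under impulsive noise, Huber's loss with score $\max\{-1,\min(x/k,1)\}$ satisfies (C3) with $\sigma=k$ and $\mu_\pm=p$. The rate $n^{-s}$ is thus preserved if $k=O(n^{-s})$.

Because Theorem~\ref{T1} holds simultaneously in $\lambda$, the method of Lepski (1991) removes the need to know $s$ and $R$. Write $\widehat f_\lambda$ for the spline with parameter $\lambda$ and put $S(\lambda)=C_0\mu\lambda^{-1}(n_\mu^{-1}\log n_\mu)^{2m}$. Let $\widehat\lambda$ be the largest $\lambda\in\{2^j:|j|\le n\}$ such that $\|\widehat f_\lambda-\widehat f_{\lambda'}\|_\infty\le2S(\lambda')$ for all smaller $\lambda'$ in this grid.

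\begin{cor}\label{C3}
Assume (C1)--(C3) with $\sigma=0$, $\mu_\pm=\mu$ and $n_\mu\to\infty$, and let $C_0=C_0(m,M)$ be sufficiently large. For every fixed $s\in[m,2m]$, $R>0$ and $f_o\in\mathcal F_s(R)$,
\[
\|\widehat f_{\widehat\lambda}-f_o\|_\infty=O_P\bigl(R\,(n_\mu^{-1}\log n_\mu)^s\bigr).
\]
\end{cor}

This rule needs a valid value of $\mu$. We have not tried to make $C_0$ small enough for practical use.

\section{Concluding remarks}

The agreement between the rates of least-squares and non-smooth M-type splines depends on \eqref{lin}. When the errors have an atom at a corner of the loss, the same estimator corrects gross errors with the accuracy of interpolation, up to a sharp limit on the penalty.

Two questions remain open. The errors used to prove Theorem~\ref{T2} have a scale that varies with $t_i$, and we do not know the minimax dependence on $\mu$ for identically distributed errors. It would also be of interest to find the analogue of Theorem~\ref{T4} for thin-plate splines.

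\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Armstrong, S.N., Smart, C.K. (2016). Quantitative stochastic homogenization of convex integral functionals. Ann. Sci. \'Ec. Norm. Sup\'er. 49, 423--481.
\item Burger, M., Osher, S. (2004). Convergence rates of convex variational regularization. Inverse Problems 20, 1411--1421.
\item Cand\`es, E.J., Tao, T. (2005). Decoding by linear programming. IEEE Trans. Inform. Theory 51, 4203--4215.
\item Chan, T.F., Esedo\={g}lu, S. (2005). Aspects of total variation regularized $L^1$ function approximation. SIAM J. Appl. Math. 65, 1817--1837.
\item Cox, D.D. (1983). Asymptotics for M-type smoothing splines. Ann. Statist. 11, 530--551.
\item d'Orsi, T., Novikov, G., Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. Proc. 38th ICML.
\item Giaquinta, M. (1983). Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems. Princeton University Press.
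\item Groeneboom, P., Jongbloed, G., Wellner, J.A. (2001). A canonical process for estimation of convex functions: the ``invelope'' of integrated Brownian motion $+\,t^4$. Ann. Statist. 29, 1620--1652.
\item Hohage, T., Werner, F. (2014). Convergence rates for inverse problems with impulsive noise. SIAM J. Numer. Anal. 52, 1203--1221.
\item Huber, P.J. (1979). Robust smoothing. In Robustness in Statistics. Academic Press.
\item Kalogridis, I. (2020). Asymptotics for M-type smoothing splines with non-smooth objective functions. arXiv:2002.04898.
\item Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993.
\item Kane, D., Karmalkar, S., Price, E. (2017). Robust polynomial regression up to the information theoretic limit. Proc. 58th FOCS.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. Ann. Statist. 26, 755--770.
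\item Lepski, O.V. (1991). Asymptotically minimax adaptive estimation I. Theory Probab. Appl. 36, 682--697.
\item Nikolova, M. (2002). Minimizers of cost-functions involving nonsmooth data-fidelity terms. SIAM J. Numer. Anal. 40, 965--994.
\item Nychka, D., Gray, G., Haaland, P., Martin, D., O'Connell, M. (1995). A nonparametric regression approach to syringe grading for quality improvement. J. Amer. Statist. Assoc. 90, 1171--1178.
\item Steinwart, I., Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. Bernoulli 17, 211--225.
\item Tsybakov, A.B. (2009). Introduction to Nonparametric Estimation. Springer.
\item Wright, J., Ma, Y. (2010). Dense error correction via $\ell^1$-minimization. IEEE Trans. Inform. Theory 56, 3540--3560.
\end{list}}

\section*{Appendix: Proofs}

Throughout, $v=\fn-f_o$, and $v^+$ and $v^-$ are its positive and negative parts. The constants $c,C>0$ may change from line to line. In the proofs of Theorems~\ref{T3} and~\ref{T4} they may depend on all the fixed quantities in those theorems. We begin with two interpolation inequalities.

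\begin{lemma}\label{L1}
The following hold with $C=C(m)$.

(a) Let $J$ be an interval, $u\in\mathcal W^{m,2}(J)$ and $G\subset J$ with $|G|\ge|J|/2$. For $0\le j<m$,
\[
|J|^j\sup_J|u^{(j)}|\le C\Bigl\{|J|^{-1}\int_G|u|+|J|^{m-1/2}\|u^{(m)}\|_{\mathcal L^2(J)}\Bigr\}.
\]

(b) Let $B\subset[t-H,t+H]$ be an interval with $|B|\ge H$, and put $\eta(z)=\{1-(z-t)^2/H^2\}^+$ and $\chi=\eta^{4m}$. If $u\in\mathcal W^{m,2}(B)$, $\sup_B|u|\le V$ and $D^2=H^{2m-1}\int_B\chi|u^{(m)}|^2$, then
\begin{gather*}
H^{2m-1}\int_Bu^{(m)}(\chi u)^{(m)}\ge D^2/2-CV^2,\\
H^{m-1/2}\|(\chi u)^{(m)}\|_{\mathcal L^2(B)}+\int_B\chi|u'|\le C(D+V).
\end{gather*}
\end{lemma}

\begin{proof}
(a) Rescale so that $|J|=1$. By Taylor's theorem, $u$ is a polynomial $P$ of degree less than $m$ plus a remainder whose derivatives of orders $0,\ldots,m-1$ are bounded by $\|u^{(m)}\|_{\mathcal L^2(J)}$. We have $|P|\le4\int_G|P|$ on a set of measure at least $1/4$. This set contains $m$ points at mutual distance at least $1/(8m)$, and Lagrange interpolation at these points bounds $P$ and its derivatives.

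(b) Rescale so that $H=1$ and let $0<\varepsilon\le1/4$. Given $z\in B$ with $\eta(z)>0$, choose an interval $J\subset B$ of length $\varepsilon\eta(z)^2$ containing $z$. Since $\eta$ is Lipschitz with constant two, $\eta\ge\eta(z)/2$ on $J$, and so $\|u^{(m)}\|_{\mathcal L^2(J)}\le C\eta(z)^{-2m}D$. Part (a) gives
\[
\eta(z)^{m+j}|u^{(j)}(z)|\le C(\varepsilon^{-m}V+\varepsilon^{1/2}D),\qquad0\le j<m.
\]
As $|\chi^{(m-j)}|\le C\eta^{3m+j}$, Leibniz' rule yields $(\chi u)^{(m)}=\chi u^{(m)}+\chi^{1/2}\zeta$ with $|\zeta|\le C(\varepsilon^{-m}V+\varepsilon^{1/2}D)$. For a small fixed $\varepsilon$, the Schwarz inequality gives both bounds involving $(\chi u)^{(m)}$. The bound on $\int_B\chi|u'|$ follows from the display if $m\ge2$, and from the Schwarz inequality if $m=1$.
\end{proof}

\subsection*{A local energy inequality}

By convexity there are $\widehat\psi_i\in\partial\rho(\epsilon_i-v(t_i))$ such that
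\begin{equation}\label{euler}
2\lambda\int\fn^{(m)}\phi^{(m)}=\frac1n\sum_{i=1}^n\widehat\psi_i\phi(t_i),\qquad\phi\in\mathcal W^{m,2}.
\end{equation}
For $g\in\mathcal N$, integration by parts gives $2\lambda\int g^{(m)}\phi^{(m)}=\int\phi\,Lg$. Hence, with $r=f_o^{(m)}-g^{(m)}$,
\begin{equation}\label{euler2}
2\lambda\int(v^{(m)}+r)\phi^{(m)}=\frac1n\sum_{i=1}^n\widehat\psi_i\phi(t_i)-\int\phi\,Lg .
\end{equation}
Define functions $T_k$, random variables $a_{ik}$ and constants $\mu_k$ by
\[
\begin{array}{c|cccc}
k&1&2&3&4\\\hline
T_k(y)&(y-\sigma)^+&(-y-\sigma)^+&\min(y^+,\sigma)&\min(y^-,\sigma)\\
a_{ik}&-\psi_-(\epsilon_i-\sigma)&\psi_+(\epsilon_i+\sigma)&-\psi_-(\epsilon_i)&\psi_+(\epsilon_i)\\
\mu_k&\mu_+&\mu_-&0&0
\end{array}
\]
Then $|a_{ik}|\le1$ and $\E a_{ik}\ge\mu_k$. Since $y=T_1(y)+T_3(y)-T_2(y)-T_4(y)$ and $\partial\rho$ is monotone,
\begin{equation}\label{score}
\widehat\psi_i\,v(t_i)\le-\sum_{k=1}^4a_{ik}T_k(v(t_i)).
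\end{equation}
The proof of Theorem~\ref{T1} uses the errors only through these facts and the independence of the $a_{ik}$ over $i$. In the adversarial model they remain true with $\sigma=0$, if we take $a_{ik}=-1$ for selected responses and $a_{ik}=1$ for the others.

Introduce signed measures on $[0,1]$ and their size on an interval $B$ by
\[
\Xi_k=\frac1n\sum_{i=1}^n(a_{ik}-\E a_{ik}+\mu_k)\delta_{t_i}-\mu_k\,dt,\qquad
N(B)=\sum_{k=1}^4\sup_{I\subset B}|\Xi_k(I)|,
\]
the supremum being over intervals. Let $B=B(t,H)$ with $H\le1$, and let $\chi$ be as in Lemma~\ref{L1}(b). When $H=1$, so that $B=[0,1]$, we also allow $\chi\equiv1$. The functions $\phi_k=\chi T_k(v)$ are nonnegative, so
\[
\frac1n\sum_ia_{ik}\phi_k(t_i)\ge\mu_k\int\phi_k+\int\phi_k\,d\Xi_k .
\]
Integration by parts bounds $|\int\phi_k\,d\Xi_k|$ by $(\sup_B\phi_k+\int_B|\phi_k'|)\sup_{I\subset B}|\Xi_k(I)|$. Here $|\phi_k'|\le|\chi'||v|+\chi|v'|$ and $\int|\chi'|\le2$. Also,
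\[
\mu_+T_1(v)+\mu_-T_2(v)+v\,Lg\ge w_+v^++w_-v^--\mu\sigma .
\]
Taking $\phi=\chi v$ in \eqref{euler2} and using \eqref{score}, we arrive at
\begin{equation}\label{energy}
2\lambda\int_B(v^{(m)}+r)(\chi v)^{(m)}+\int_B\chi(w_+v^++w_-v^-)\le2\mu\sigma H+N(B)\Bigl(3\sup_B|v|+\int_B\chi|v'|\Bigr).
\end{equation}

\begin{lemma}\label{L2}
For $\varepsilon>0$ and $\gamma,H\in(0,1]$, we have $\Pr\{N(B(t,H))>\varepsilon\gamma H\}\le C\exp(-cn\gamma^2H)$, where $c$ and $C$ depend only on $\varepsilon$ and $M$.
\end{lemma}

\begin{proof}
By enlarging $C$ we may assume that $n\gamma^2H$, and hence $n\gamma H$ and $nH$, exceed any given constant. By (C2), $n\Xi_k(I)$ differs by at most $M$ from $\sum_{t_i\in I}(a_{ik}-\E a_{ik})$. The latter is a difference of two partial sums of at most $2nH+M$ independent, centred and bounded variables. Hoeffding's maximal inequality completes the proof.
\end{proof}

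The next lemma is the main step. It is deterministic and uses only \eqref{energy}.

\begin{lemma}\label{L3}
For every $\theta\in(0,1)$ there is $\delta=\delta(m,\theta)\in(0,1/4)$ with the following property. Suppose that $w\ge0$, let $\gamma>0$, $H\le1$, $B=B(t,H)$ and $V_H=\delta^2\gamma H^{2m}/\lambda$, and consider the conditions
\begin{equation}\label{cond}
|\{z\in B:w(z)<\gamma\}|\le\delta H,\qquad N(B)\le\delta^2\gamma H,\qquad\mu\sigma+\frac\lambda H\int_Br^2\le\delta^2\gamma V.
\end{equation}

(a) If \eqref{cond} holds with $V=V_H$ and $\sup_B|v|\le V_H$, then $\sup_{B(t,H/2)}|v|\le\theta V_H$.

(b) If $H=1$ and \eqref{cond} holds with some $V\ge V_1$, then $\|v\|_\infty\le V$.
\end{lemma}

\begin{proof}
The constants in this proof depend only on $m$.

(a) Put $\Lambda=\lambda H^{1-2m}$, so that $\Lambda V=\delta^2\gamma H$. By \eqref{cond},
\[
N(B)\le\Lambda V,\qquad\mu\sigma H\le\Lambda V^2,\qquad H^{m-1/2}\|r\|_{\mathcal L^2(B)}\le V .
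\]
Divide \eqref{energy} by $\Lambda$ and apply Lemma~\ref{L1}(b) with $u=v$. This gives $D^2+\Lambda^{-1}\int_B\chi w|v|\le CV(D+V)$, whence
\begin{equation}\label{two}
D\le CV,\qquad\int_B\chi w|v|\le C\delta^2\gamma HV .
\end{equation}
On $B(t,H/2)$ we have $\chi\ge(3/4)^{4m}$. Each point $z$ of this interval lies in a subinterval $J$ of length $2\delta H$, and $G=J\cap\{w\ge\gamma\}$ has measure at least $|J|/2$. By Lemma~\ref{L1}(a) and \eqref{two},
\[
|v(z)|\le C(\delta+\delta^{m-1/2})V,
\]
which is at most $\theta V$ for small $\delta$.

(b) Take $\chi\equiv1$, $D=\|v^{(m)}\|_2$ and $V'=\max(V,\|v\|_\infty)$. Now $N(B)\le\lambda V_1$, $\mu\sigma+\lambda\|r\|_2^2\le\lambda V_1V$ and $\|v'\|_1\le C(V'+D)$. Thus \eqref{energy} gives $D^2+\lambda^{-1}\int w|v|\le CV_1(V'+D)$. Since $V_1\le V'$, the bounds \eqref{two} hold with $V'$ in place of $V$. The last step of (a), applied on all of $[0,1]$, gives $\|v\|_\infty\le\theta V'<V'$. Hence $V'=V$.
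\end{proof}

\subsection*{Proof of Theorem~\ref{T1}}

Take $\delta$ from Lemma~\ref{L3} with $\theta=2^{-2m}$, so that $\theta V_H=V_{H/2}$, and put $h=x/(n\gamma^2)$. By Lemma~\ref{L2}, outside an event of probability at most $\sum_{j\ge0}C\exp(-c2^jx)\le Ce^{-cx}$, we have $N(B(t,H))\le\delta^2\gamma H$ for all $H\in\{1,1/2,1/4,\ldots\}$ with $H\ge h$. This event involves neither $\lambda$ nor $g$. Set
\[
V^*=\max\Bigl\{V_h,\ \frac{\mu\sigma+\lambda\Delta_g(t)}{\delta^2\gamma}\Bigr\}.
\]
We claim that $\sup_{B(t,H)}|v|\le\max(V_H,V^*)$ for all $H\in\{1,1/2,1/4,\ldots\}$. For $H=1$ this is Lemma~\ref{L3}(b). Suppose that it holds for $H$. If $V_H\ge V^*$, then $H\ge h$ and \eqref{cond} holds with $V=V_H$, so Lemma~\ref{L3}(a) gives the claim for $H/2$. If $V_H<V^*$, the bound $V^*$ passes to the smaller interval. Choosing $H\in[h,2h)$ yields $\sup_{B(t,h)}|v|\le4^mV^*$. \qed

\subsection*{Proofs of Corollaries~\ref{C1} and~\ref{C3}}

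For $h\le1/4$ we first construct $g\in\mathcal N$ with
\begin{equation}\label{approx}
\|f_o^{(m)}-g^{(m)}\|_\infty\le CRh^{s-m},\qquad\|g^{(2m)}\|_\infty\le CRh^{s-2m},
\end{equation}
where $C=C(m)$. Let $u$ be $f_o^{(m)}$ extended by zero. For every $z$ there is a polynomial $P_z$ of degree less than $m$ with $|u(y)-P_z(y)|\le R|y-z|^{s-m}$, and we may take $P_0=P_1=0$. Let $u_h$ be the convolution of $u$ with a smooth kernel that is rescaled to $[-h,h]$ and reproduces such polynomials. Then $|u_h-u|\le CRh^{s-m}$ and $|u_h^{(m)}|\le CRh^{s-2m}$. Within distance $h$ of the endpoints we also have $|u_h^{(j)}|\le CRh^{s-m-j}$ for all $j\le m$. Let $g^{(m)}$ be the product of $u_h$ and a smooth cut-off that is supported in $(0,1)$, equals one on $[h,1-h]$ and has $j$th derivative $O(h^{-j})$. This gives \eqref{approx}.

Put $\lambda^*=c_0\mu h^{2m-s}/R$. For small $c_0$ and all $\lambda\le\lambda^*$ we have $|Lg|\le\mu/2$. Theorem~\ref{T1} therefore applies with $\gamma=\mu/2$, and its bound is at most
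\[
A(x)=C\Bigl\{\sigma+Rh^s+\frac\mu\lambda\Bigl(\frac x{n_\mu}\Bigr)^{2m}\Bigr\}.
\]

Let $h=1/n_\mu$, $\lambda=\lambda^*$ and $x^*=n\gamma^2$. Then $A(x)\le C(\sigma+Rh^sx^{2m})$, and integrating the tail bound gives
\[
\E\int_0^1\min\{|v(t)|,A(x^*)\}^q\,dt\le C_q(\sigma+Rh^s)^q .
\]
For $x=x^*$ the interval in Theorem~\ref{T1} is $[0,1]$, so the truncation is inactive with probability tending to one. This proves the first assertion of Corollary~\ref{C1}.

Now let $h=n_\mu^{-1}\log n_\mu$, let $x$ be a large multiple of $\log n_\mu$, and cover $[0,1]$ by at most $n_\mu$ of the intervals in Theorem~\ref{T1}. Since $Rh^s=c_0\mu h^{2m}/\lambda^*$, with probability tending to one
\[
\|\widehat f_\lambda-f_o\|_\infty\le C(\sigma+\mu h^{2m}/\lambda)\qquad\text{for all }\lambda\le\lambda^* .
\]
Taking $\lambda=\lambda^*$ proves the second assertion. In Corollary~\ref{C3} the right side is at most $S(\lambda)$. The grid point $\lambda_0\in(\lambda^*/2,\lambda^*]$ thus passes the test defining $\widehat\lambda$. Hence $\widehat\lambda\ge\lambda_0$ and $\|\widehat f_{\widehat\lambda}-f_o\|_\infty\le3S(\lambda_0)\le CRh^s$. \qed

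\subsection*{Proof of Theorem~\ref{T2}}

We use Theorem 2.5 of Tsybakov (2009). Let $f_0,\ldots,f_Q$, $Q\ge2$, be at mutual distance at least $2d$, and suppose that the Kullback--Leibler divergences of the corresponding laws satisfy $Q^{-1}\sum_{j=1}^Q\mathrm{KL}(P_j,P_0)\le(\log Q)/10$. Then under some $P_j$ any estimator errs by at least $d$, with probability bounded below by a positive absolute constant.

Fix a nonnegative, non-zero $\phi\in\mathcal C_c^\infty(0,1)$ and put $\phi_j(t)=c_1RK^{-s}\phi(Kt-j+1)$ for $j=1,\ldots,K$. If $c_1$ is small, $f_\omega=\sum_j\omega_j\phi_j$ belongs to $\mathcal F_s(R)$ for every $\omega\in\{0,1\}^K$. Let $\epsilon_i=Z_i\sum_j\phi_j(t_i)$, where the $Z_i$ are independent with
\[
\Pr(Z_i=k)=\mu\Bigl(\frac{1-\mu}{1+\mu}\Bigr)^{|k|},\qquad k\in\mathbb Z .
\]
These errors are symmetric and vanish with probability at least $\mu$. If $f_\omega(t_i)\ne0$, replacing the zero function by $f_\omega$ amounts to shifting $Z_i$ by one. This contributes $\mu\log\{(1+\mu)/(1-\mu)\}\le3\mu^2$ to the divergence.

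For the uniform norm, use $0,\phi_1,\ldots,\phi_K$ with $K=\lceil60\,n_\mu/\log n_\mu\rceil$. The average divergence is at most $3n_\mu/K\le(\log K)/10$ for large $n_\mu$, and the mutual distances are at least $cRK^{-s}$.

For the $\mathcal L^1$ norm, take $K=\lceil400\,n_\mu\rceil$. The Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides $Q\ge2^{K/8}$ vectors $\omega$ at Hamming distance at least $K/8$ from each other and from zero. Each divergence is at most $3n_\mu\le(\log Q)/10$, and the mutual distances are again at least $cRK^{-s}$. \qed

\subsection*{Proofs of Theorem~\ref{T3} and Corollary~\ref{C2}}

In (i) and (ii) we take $g=f_o$ and $\sigma=0$, so that $r=0$.

(i) We have $w\ge(1-\lambda/\lambda_c)\min(\mu_+,\mu_-)>0$. The bound in Theorem~\ref{T1} is then $C(x/n)^{2m}$, and the upper bounds follow as in Corollary~\ref{C1}.

For the lower bounds, we may assume by symmetry that $\pi=\Pr(\epsilon_1>2y_0)>0$ for some $y_0>0$. By (C1), $\psi_0=\psi_-(y_0)>0$. We work on the event $\|v\|_\infty\le y_0$, whose probability tends to one. Partition $[0,1]$ into $\lfloor n/k\rfloor$ cells $J$ of equal length, where $k=O(\log n)$. Let $\phi_J\ge0$ be a fixed function in $\mathcal C_c^\infty(0,1)$ rescaled to $J$, with $\int\phi_J=|J|$.

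The step function with values $|J|^{-1}\int\phi_J\,Lf_o$ converges to $Lf_o$ in $\mathcal L^1$. Since $\int Lf_o=0$, the set $\{Lf_o\le0\}$ has positive measure. Hence $\int\phi_J\,Lf_o\le\psi_0|J|/2$ for a proportion of the cells that is bounded away from zero. Call such a cell \emph{corrupted} if all its errors exceed $2y_0$. These events are independent and have probability at least $\pi^{2k+M}$.

In a corrupted cell $\widehat\psi_i\ge\psi_0$. By (C2), $n^{-1}\sum_i\phi_J(t_i)\ge3|J|/4$ once $k$ is at least a constant $k_0$. Thus \eqref{euler2} gives
\[
\frac{\psi_0|J|}4\le2\lambda(-1)^m\int v\,\phi_J^{(2m)}\le C|J|^{-2m}\int_J|v|,
\]
so the mean of $|v|$ over a corrupted cell is at least $c(k/n)^{2m}$. For $k=k_0$, a fixed positive proportion of the cells is corrupted with probability tending to one, and then $\|v\|_q\ge\|v\|_1\ge cn^{-2m}$. For $k=c'\log n$ with $c'$ small, $(n/k)\pi^{2k+M}\to\infty$. At least one cell is then corrupted with probability tending to one, which gives the lower bound on $\|v\|_\infty$.

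(ii) Here $w_\pm\ge0$. Put $D=\|v^{(m)}\|_2$, $P=\int(w_+v^++w_-v^-)\ge0$ and $N=N([0,1])$, which is $O_P(n^{-1/2})$ by Lemma~\ref{L2}. By \eqref{energy} with $\chi\equiv1$ and Lemma~\ref{L1}(a),
\[
2\lambda D^2+P\le CN(\|v\|_1+D).
\]
On the other hand,
\[
P=\int(\mu_+v^++\mu_-v^-)+2\lambda\int f_o^{(m)}v^{(m)}\ge c\|v\|_1-CD .
\]
When $N$ is small these inequalities give first $\|v\|_1\le CD$ and then $D\le CN$. Therefore $\|v\|_\infty\le CN$.

(iii) Suppose that every nonnegative $\phi\in\mathcal C_c^\infty(\mathbb R)$ satisfied
\begin{equation}\label{sand}
-\mu_+\int_0^1\phi\le2\lambda\int_0^1f_o^{(m)}\phi^{(m)}\le\mu_-\int_0^1\phi .
\end{equation}
If $u$ is $f_o^{(m)}$ extended by zero, the distribution $2\lambda(-1)^mu^{(m)}$ on $\mathbb R$ would then be a function with values in $[-\mu_+,\mu_-]$. This means that $f_o\in\mathcal N$ and $\lambda\le\lambda_c$. As $\lambda>\lambda_c$, some $\phi\ge0$ violates \eqref{sand}, and we fix it.

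Suppose that $\|v\|_\infty\le y\le1$. Comparing the values of \eqref{obj} at $\fn$ and $f_o$ gives $\|v^{(m)}\|_2\le C$. Approximating $\phi^{(m)}$ in $\mathcal L^2([0,1])$ by functions in $\mathcal C_c^\infty(0,1)$ and integrating by parts, we get $2\lambda|\int v^{(m)}\phi^{(m)}|\le\omega(y)$, where $\omega$ is deterministic and $\omega(0+)=0$. By \eqref{euler},
\[
\frac1n\sum_i\psi_-(\epsilon_i-y)\phi(t_i)-\omega(y)\le2\lambda\int_0^1f_o^{(m)}\phi^{(m)}\le\frac1n\sum_i\psi_+(\epsilon_i+y)\phi(t_i)+\omega(y).
\]
As $n\to\infty$, the outer terms converge in probability to constants. As $y\downarrow0$, these constants tend to the outer terms of \eqref{sand}, because $\psi_-$ is left continuous and $\psi_+$ is right continuous. For small $y$ the last display therefore has probability tending to zero. This proves Theorem~\ref{T3}.

For Corollary~\ref{C2}, part (i) gives $\|v\|_\infty=o_P(n^{-3/2})$, while the probability that $0<|\epsilon_i|\le2n^{-3/2}$ for some $i$ is $O(n^{-1/2})$. \qed

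\subsection*{Proof of Theorem~\ref{T4}}

Again $g=f_o$, $\sigma=0$ and $r=0$.

\emph{Step 1: a decaying envelope.} We show that
\begin{equation}\label{env}
\sup_{z:\ t_0+\ell z\in[0,1]}(1+|z|)^\kappa|U_n(z)|=O_P(1).
\end{equation}
Since $|2\lambda_cf_o^{(2m)}|\le\mu\le1$, we have $|w_\pm-w_\pm^c|\le|b|\ell^\kappa$. Hence \eqref{energy} remains true with $w^c_\pm$ in place of $w_\pm$, provided that $N(B)$ is replaced by $N(B)+|b|\ell^\kappa H$. We apply Lemma~\ref{L3} in this form, with $\theta=2^{-2m-\kappa}$.

On $B(t,H)$ we use $\gamma=\gamma_H=c_1(H+|t-t_0|)^\kappa$. Outside a set of measure $\delta H$, the points of $B(t,H)$ are at distance at least $\delta(H+|t-t_0|)/6$ from $t_0$. For small $c_1$, (C4) therefore gives the first condition in \eqref{cond}, and $\gamma_H\le1$. With $V_H=\delta^2\gamma_HH^{2m}/\lambda$ we have $\theta V_H\le V_{H/2}$.

Let $h=K\ell$, where the constant $K$ is so large that $|b|\ell^\kappa\le\delta^2\gamma_H/2$ whenever $H+|t-t_0|\ge h$. Start from Lemma~\ref{L3}(b) and halve the radius repeatedly by Lemma~\ref{L3}(a), using Lemma~\ref{L2} with $\varepsilon=\delta^2/2$ at each step. For $H\le 1$ with $H+|t-t_0|\ge h$ we obtain
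\[
\Pr\Bigl\{\sup_{B(t,H)}|v|>C(H+|t-t_0|)^\kappa H^{2m}\Bigr\}\le C\exp\{-cnH(H+|t-t_0|)^{2\kappa}\},
\]
with constants that do not depend on $K$.

Let $A_0=B(t_0,h)$. For $j\ge1$, cover $A_j=\{t\in[0,1]:2^{j-1}h<|t-t_0|\le2^jh\}$ by at most $C2^{j(1+\kappa)}$ intervals of radius $2^{-j\kappa}h$ centred in $A_j$. Since $nh^{2\kappa+1}=K^{2\kappa+1}$, we have $\sup_{A_j}|v|\le C2^{-j\kappa}h^{2m+\kappa}$ for all $j\ge0$, except with probability at most
\[
C\sum_{j\ge0}2^{j(1+\kappa)}\exp(-cK^{2\kappa+1}2^{j\kappa}).
\]
This sum tends to zero as $K\to\infty$, which proves \eqref{env}.

\emph{Step 2: the rescaled equation.} Put $z_i=(t_i-t_0)/\ell$ and note that $n\ell^{\kappa+1}=(n\ell)^{1/2}=\ell^{-\kappa}$. On any bounded interval, for large $n$, \eqref{euler2} becomes the identity of distributions
\begin{equation}\label{resc}
2\lambda(-1)^mU_n^{(2m)}=W_n'-d_n+\nu_n,
\end{equation}
where $W_n(0)=0$ and
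\begin{gather*}
W_n'=(n\ell)^{-1/2}\Bigl\{\sum_i\psi_-(\epsilon_i)\delta_{z_i}+n\ell\mu_+\,dz\Bigr\},\qquad d_n(z)=\ell^{-\kappa}w_+(t_0+\ell z),\\
\nu_n=(n\ell)^{-1/2}\sum_i\{\widehat\psi_i-\psi_-(\epsilon_i)\}\delta_{z_i}.
\end{gather*}
By (C2) and Donsker's theorem, $W_n$ converges in distribution to $\tau W$. Since $w_+=(1+b\ell^\kappa)w_+^c-b\ell^\kappa\mu_+$, the function $d_n$ converges locally uniformly to $a|z|^\kappa-b\mu_+$.

Write $\nu_n=\nu_n^+-\nu_n^-$. If $v(t_i)>0$, then $\widehat\psi_i\le\psi_-(\epsilon_i)$, so $\nu_n^+$ is concentrated on $\{U_n\le0\}$. If $\|v\|_\infty\le y$, then $\widehat\psi_i\ge\psi_-(\epsilon_i-y)$. By \eqref{env} we may take for $y$ a large multiple of $\ell^{2m+\kappa}$. Then (C5) and Markov's inequality give, for every bounded interval $J$,
\[
\nu_n^-(J)=O_P\bigl((n\ell)^{1/2}\ell^{2m+\kappa}\bigr)=O_P(\ell^{2m})=o_P(1).
\]
Now test \eqref{resc} against a nonnegative $\phi\in\mathcal C_c^\infty(\mathbb R)$ that equals one on $J$, and move all derivatives to $\phi$. By \eqref{env}, $\nu_n^+(J)=O_P(1)$.

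\emph{Step 3: subsequential limits.} By Step 2 and \eqref{resc}, the oscillation of $U_n^{(2m-1)}$ over $J$ is $O_P(1)$. On $J$, therefore, $U_n$ is a polynomial of degree less than $2m$ plus a function whose supremum and Lipschitz constant are $O_P(1)$. By \eqref{env} the polynomial is also $O_P(1)$. Extending $U_n$ by constants outside its domain, we conclude that $(U_n,W_n,\nu_n^+)$ is tight for the locally uniform, Skorokhod and vague topologies, respectively.

Let $(U,\tau W,\nu)$ be a limit in distribution along a subsequence. By Skorokhod's representation, \eqref{resc} passes to the limit and gives \eqref{obst}. So does the identity $\int\phi\,U_n^+d\nu_n^+=0$ for continuous, compactly supported $\phi$, which shows that $\nu$ is concentrated on $\{U\le0\}$. By \eqref{env}, $U$ vanishes at infinity.

To see that $U\ge0$, fix a compact interval $J$ with distinct rational endpoints. If $U_n<0$ on $J$, then $\widehat\psi_i\ge\psi_+(\epsilon_i)$ for $z_i\in J$, and
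\[
\nu_n^+(J)\ge(n\ell)^{-1/2}\sum_{z_i\in J}\{\psi_+(\epsilon_i)-\psi_-(\epsilon_i)\}.
\]
The summands have mean $\mu_++\mu_->0$, so the right side tends to infinity in probability. As $\nu_n^+(J)=O_P(1)$, we get $\Pr(\max_JU_n<0)\to0$, and hence $\Pr(\max_JU<0)=0$. Thus $U\ge0$, and the problem in the theorem has a solution for almost every $W$.

\emph{Step 4: uniqueness.} Let $(U,\nu)$ and $(\widetilde U,\widetilde\nu)$ be solutions for the same $W$, and put $Z=U-\widetilde U$. Then $2\lambda_c(-1)^mZ^{(2m)}=\nu-\widetilde\nu$, so $Z$ is locally in $\mathcal W^{m,2}$. Let $\chi$ be the cut-off of Lemma~\ref{L1}(b) for $[-H,H]$. By mollification we may test with $\chi Z$, which gives
\[
2\lambda_c\int Z^{(m)}(\chi Z)^{(m)}=-\int\chi\widetilde U\,d\nu-\int\chi U\,d\widetilde\nu\le0 .
\]
Lemma~\ref{L1}(b) now yields $\int\chi|Z^{(m)}|^2\le CH^{1-2m}\sup|Z|^2$. Letting $H\to\infty$, we find that $Z$ is a polynomial. It vanishes at infinity, so $Z=0$.

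Any two subsequential limits of $(U_n,W_n)$ can be realized with the same $W$, by making them conditionally independent given $W$, and they then coincide. Hence the whole sequence $U_n$ converges in distribution to $U$. Together with \eqref{env}, this gives the convergence of $\ell^{-(2m+\kappa)}\|v\|_\infty$ to $\max U$. Finally, if $U$ vanished identically, \eqref{obst} would force $W$ to have locally bounded variation, an event of probability zero. \qed

\end{document}
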